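# Minimax Regret of Bayesian Optimization under Stochastic Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization (BO) with randomly delayed feedback, a learner keeps issuing queries while it can store only $m$ unanswered ones. Verma, Dai and Low (2022) bound the regret by $\tilde O(\rho_m^{-1}(\gamma_T\sqrt T+m\gamma_T))$, where $\gamma_T$ is the maximum information gain and $\rho_m$ is the probability that a delay is at most $m$. We determine the minimax regret, up to logarithmic factors, for every kernel on a finite domain, every delay distribution and every $m$. One algorithm attains it without knowing the delay distribution. The rate can be polynomially smaller than the best earlier bounds, which use the mean or a quantile of the delay. For contextual Gaussian process bandits, we replace the delay penalty $m\gamma_T/\rho_m$ by one that is at most $\tilde O(m\sqrt{\gamma_{\lceil T/m\rceil}})$, and we prove a matching lower bound for every kernel. This also closes a gap in batched linear contextual bandits.

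## 1. Introduction

BO maximizes an unknown function from noisy evaluations. When an evaluation is a laboratory assay or a customer's purchase, its result comes late, at an unpredictable time, and sometimes not at all. Verma et al. (2022) formalized this as *BO under stochastic delayed feedback* (BO-SDF). Their main theorem, which also covers contexts, gives regret
$$\tilde O\big(\rho_m^{-1}(\gamma_T\sqrt T+m\gamma_T)\big).\tag{1}$$

Two later results are closest to ours. Both assume unlimited storage and no contexts. Vakili et al. (2023) obtain $\tilde O(\sqrt{T\gamma_T}+\mathbb E[d])$ for sub-exponential delays $d$ with known parameters. For the linear kernel in dimension $p$, Schlisselberg et al. (2026) obtain $\tilde O(\min_w\{w+\sqrt{pT/\rho_w}\})$ for arbitrary delay distributions.

These bounds can be far from the truth. If $d$ is uniform on $\{1,\dots,T\}$ and $p$ is fixed, they are of order $T$ and $T^{2/3}$, whereas we show that the minimax regret is $\tilde\Theta(\sqrt T)$. We therefore ask:

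***What regret does a given delay distribution force on a learner with a given amount of storage?***

Our contributions are the following.

- We give matching upper and lower bounds for each kernel, delay distribution and storage size (Section 3). In particular, (1) improves to $\tilde O(\sqrt{T\gamma_T/\rho_m}+m)$.
- We deduce the minimax regret of batch BO with any storage size (Section 4).
- With adversarial contexts, we show that the optimal delay penalty is $\tilde\Theta(m\sqrt{\Lambda_{\lceil T/m\rceil}})$, where $\Lambda_n\le3\gamma_n$ is a sum of *noise-free* posterior variances (Section 5). For linear kernels this removes the factor $\sqrt p$ between the upper and lower bounds of Han et al. (2020).

## 2. Problem Setting

Let $\mathcal Q$ be a finite domain and $k$ a kernel with feature map $\varphi$ and $k(x,x)\le1$. The unknown function $f(x)=\langle f,\varphi(x)\rangle$ has RKHS norm at most $B$. We assume $\Delta=\max_{x,x'}\|\varphi(x)-\varphi(x')\|>0$, since otherwise $f$ is constant. Note that $\Delta\le2$.

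In round $t\le T$ the learner queries $x_t$. This generates feedback $y_t=f(x_t)+\varepsilon_t$ and a delay $d_t\in\{1,2,\dots\}\cup\{\infty\}$. Given the past and $x_t$, the variables $\varepsilon_t$ and $d_t$ are independent, their laws depend only on $(t,x_t)$, and $\varepsilon_t$ is $R$-sub-Gaussian. Set
$$\rho_w=\min_{t,x}\mathbb P(d_t\le w\mid x_t=x).$$
For i.i.d. delays this is their distribution function.

At the end of each round the learner may store at most $m$ incomplete queries, and it chooses which ones to drop for good. It receives $(s,y_s)$ at the start of round $s+d_s$ if query $s$ is still stored. Taking $m\ge T$ removes the constraint.

The regret is $\mathfrak R_T=\sum_{t\le T}(\max f-f(x_t))$. We write $\gamma_n=\frac12\max\log\det(I+\mathbf K)$, where the maximum is over Gram matrices $\mathbf K$ of $n$ inputs. The letters $c,C$ denote absolute constants. The notation $\tilde O,\tilde\Theta$ treats $B,R,\Delta$ as constants and hides logarithms of $T$, $1/\delta$ and the number of available queries.

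## 3. BO under Stochastic Delayed Feedback

### 3.1 Estimating the Function from Received Feedback

Let $o_s\in\{0,1\}$ indicate that the feedback of query $s$ is received. For an integer $L\ge1$, define
$$V=LI+\sum_so_s\varphi(x_s)\varphi(x_s)^\top,\qquad \mu=V^{-1}\sum_so_sy_s\varphi(x_s),\qquad\sigma(x)=\|\varphi(x)\|_{V^{-1}}.\tag2$$
Thus $\mu$ and $L\sigma^2$ are the Gaussian process (GP) posterior mean and variance with regularizer $L$. Put $\beta=(B+R)\sqrt L$.

For a distribution $\xi$ on $\mathcal Q$, let $\Sigma_\xi=\mathbb E_{x\sim\xi}[\varphi(x)\varphi(x)^\top]$. The kernel enters our bounds through
$$v(n)=\max_\xi\operatorname{tr}\big[\Sigma_\xi(I+n\Sigma_\xi)^{-1}\big],\qquad n\ge0.$$
This measures the variance left after $n$ well-placed observations. For integer $n$, it equals $\gamma_n/n$ up to a logarithmic factor (Lemma 1). For $A\subseteq\mathcal Q$, let $\xi_{A,n}$ maximize $\log\det(I+n\Sigma_\xi)$ over distributions on $A$.

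### 3.2 Algorithm for the BO-SDF Problem

A query has *patience* $w$ if it is stored until its feedback arrives or $w$ rounds have passed. Its feedback is then received exactly when its delay is at most $w$.

The learner knows neither the best patience nor how many answers it will get. We handle the first difficulty with a variant of the universal restart schedule of Luby et al. (1993), and the second by mixing designs over all sample sizes.

> **GP-PE-SDF** (phased elimination). Set $L=\lceil8\log(3|\mathcal Q|\log_2(2T)/\delta)\rceil$ and $A_0=\mathcal Q$. Phase $j=0,1,\dots$ lasts $5\cdot2^j$ rounds.
>
> 1. Draw the queries independently from $\xi^j=\frac12\xi_{A_j,2^j}+\frac1{2(j+1)}\sum_{i=0}^j\xi_{A_j,2^i}$.
> 2. Let $u$ be the largest power of two not exceeding $\min(m,2^j)$. For each $i\ge0$ with $w_i:=2^iu\le2^j$, form $\lceil2^j/(w_i(i+1)^2)\rceil$ *runs* of $w_i$ rounds. Place all runs consecutively from the start of the phase.
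> 3. Give the first $u$ queries of each run a patience equal to the length of that run. Drop all other queries at once.
> 4. At the end of the phase, compute (2) from this phase's feedback and set
> $$A_{j+1}=\{x\in A_j:\mu(x)+\beta\sigma(x)\ge\max_{x'\in A_j}(\mu(x')-\beta\sigma(x'))\}.$$

### 3.3 Regret Analysis

The first result combines the usual fixed-design confidence bound with matrix concentration. Proofs are in the appendix.

**Theorem 1 (Confidence Ellipsoid).** *Let $\mathcal U$ be a finite set of inputs. Let $(x_s,o_s)\in\mathcal U\times\{0,1\}$ be finitely many independent pairs, given which the noises are independent and $R$-sub-Gaussian. Put $G=\sum_s\mathbb E[o_s\varphi(x_s)\varphi(x_s)^\top]$. With probability at least $1-3|\mathcal U|e^{-L/8}$, every $x\in\mathcal U$ satisfies*
$$|\mu(x)-f(x)|\le\beta\sigma(x)\le\sqrt2\,\beta\,\|\varphi(x)\|_{(I+G)^{-1}}.$$

Now define
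$$\kappa_w=\max\Big(1,\frac wm\Big),\qquad N_t=t\max_{1\le w\le t}\frac{\rho_w}{\kappa_w},\qquad\mathcal C_T=\sum_{t=1}^T\sqrt{v(N_t)}.$$
With patience $w$, the learner can follow a fraction $1/\kappa_w$ of its queries, and a fraction $\rho_w$ of those return. So $N_t$ represents the number of answers obtainable in about $t$ rounds.

**Theorem 2 (GP-PE-SDF).** *The algorithm never stores more than $m$ queries. With probability at least $1-\delta$, both of the following hold:*

*(a) $\mathfrak R_T\le C\beta\log^{3/2}(2T)\,\mathcal C_T$.*

*(b) For every $w\ge1$ with $\rho_w>0$,*
$$\mathfrak R_T\le40Bw+C\beta\log(2\kappa_w)\sqrt{\kappa_wT\gamma_T/\rho_w}.$$

**Theorem 3 (Lower Bound).** *Fix any kernel, any $m$, i.i.d. delays with any distribution, and $\mathcal N(0,R^2)$ noise. For every policy, even one that knows the delay distribution, some $f$ with $\|f\|\le B$ gives*
$$\mathbb E\,\mathfrak R_T\ge\frac{\Delta\min(B,R)}{100}\max_{t\le T}t\sqrt{v(N_t)}\ge\frac{\Delta\min(B,R)}{100(1+\log T)}\,\mathcal C_T.$$

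Taking $\delta=1/T$ in Theorem 2 shows that **the minimax regret is $\tilde\Theta(\mathcal C_T)$**.

**Comparison with earlier bounds.** The choice $w=m$ in (b) gives $40Bm+C\beta\sqrt{T\gamma_T/\rho_m}$. This improves both terms of (1), and it needs neither bounded feedback nor the minimum of $f$. With unlimited storage, (b) extends the quantile bound of Schlisselberg et al. to all kernels. It also replaces the mean delay in the bound of Vakili et al. by the median, with no tail assumption.

**No single quantile determines the regret.** Let $d$ be uniform on $\{1,\dots,T\}$ and let $m\ge T$. Then $N_t=t^2/T$, and Lemma 1 gives $v(N_t)\le5\gamma_T/N_t$. Hence $\mathcal C_T\le\sqrt{5T\gamma_T}(1+\log T)$. This proves the claim in the introduction: the mean delay is about $T/2$, yet it costs only logarithmic factors.

**Input-dependent delays.** Theorem 2 covers these because (2) omits missing feedback. Replacing missing feedback by zero would estimate $\mathbb P(d\le m\mid x)f(x)$, whose maximizer can differ from that of $f$.

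## 4. Consequences for Batch BO

Asynchronous batch BO with batch size $b$ is the case $d_t\equiv b$. When $m<b$ we have $\rho_m=0$, so (1) is vacuous.

**Proposition 1.** *For $T\ge b$ and any $m$, the minimax regret is $\tilde\Theta\big(b+\sqrt{\kappa_bT\gamma_{\lceil T/\kappa_b\rceil}}\big)$.*

For $m\ge b$ the upper bound recovers the rate of Vakili et al. (2023). For $m<b$ the proposition gives the price of limited storage.

## 5. Contextual Gaussian Process Bandits under Stochastic Delayed Feedback

Now $k$ is a kernel on a set $\mathcal X$. Round $t$ offers a *menu* $\mathcal Q_t\subseteq\mathcal X$ of at most $K$ inputs, and regret is measured against the best input on that menu. The menus are arbitrary, fixed in advance, and revealed one at a time. A context $z_t$ corresponds to the menu $\{z_t\}\times\mathcal Q$.

The cost of delay is governed by
$$\Lambda_n=\sup_{a_1,\dots,a_n\in\mathcal X}\ \sum_{i=1}^n\operatorname{dist}^2\big(\varphi(a_i),\operatorname{span}\{\varphi(a_j):j<i\}\big).$$
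The summands are noise-free posterior variances. They are at most the posterior variances with unit noise, so $\Lambda_n\le2\gamma_n/\log2\le3\gamma_n$.

Our algorithm uses the levels of Auer (2002) and Valko et al. (2013). The new step is to eliminate inputs with a separate *predictor*, which is corrected only when a late posterior mean proves it wrong. Each correction accounts for at most $m$ bad rounds, and we show that corrections are rare.

A predictor of accuracy $\eta$ with parameter $\Lambda$ starts from $h=0$ and $P=\lambda I$, where $\lambda=\pi\sqrt\Lambda/(B\eta)$. A *correction* with input $a$ and label $\hat y$ performs, in order,
$$u=\frac{\varphi(a)}{\hat y-h(a)},\qquad P\leftarrow P+uu^\top,\qquad h\leftarrow h+P^{-1}u.\tag3$$

> **GP-Sup-SDF.** The inputs are $0<\rho\le\rho_m$ and $\Lambda\ge\max(1,\Lambda_{\lceil T/m\rceil})$. Set $J=\lceil\log_2(2T)\rceil$, $L=\lceil8\log(3KT^2J/\delta)\rceil$ and $\eta_\ell=B2^{-\ell}$. Each level $\ell\le J$ has a matrix $W_\ell$, initially $I$, and a predictor $h_\ell$ of accuracy $\eta_\ell$. Ties are broken by a fixed rule.
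>
> **Selection in round $t$.** Set $A_{t,1}=\mathcal Q_t$. For $\ell=1,\dots,J$:
>
> 1. If some $a\in A_{t,\ell}$ has $\sqrt2\beta\|\varphi(a)\|_{W_\ell^{-1}}>\eta_\ell$, the round *explores* at level $\ell$. Query $a$ with patience $m$, add $\rho\varphi(a)\varphi(a)^\top$ to $W_\ell$, and end the round.
> 2. Otherwise the round *passes* level $\ell$. Set $A_{t,\ell+1}=\{a\in A_{t,\ell}:h_\ell(a)\ge\max_{A_{t,\ell}}h_\ell-6\eta_\ell\}$.
>
> If all levels are passed, query an element of $A_{t,J+1}$ and drop it.
>
> **Review of round $t$, at the start of round $t+m$.** For each level $\ell$ that round $t$ passed, let $\mu_{t,\ell}$ be the mean (2) computed from the explorations at level $\ell$ before round $t$. If $h_\ell$ has not been corrected since $x_t$ was selected, and some $a\in A_{t,\ell}$ has $|\mu_{t,\ell}(a)-h_\ell(a)|>2\eta_\ell$, correct $h_\ell$ with one such pair $(a,\mu_{t,\ell}(a))$.

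**Theorem 4 (GP-Sup-SDF).** *With probability at least $1-\delta$,*
$$\mathfrak R_T\le C\beta\sqrt{T\gamma_{\lceil\rho T\rceil}/\rho}+CBm\sqrt\Lambda\,\log(2T).$$

**Theorem 5 (Contextual Lower Bound).** *Fix any kernel on a finite set $\mathcal X$, with feature diameter $\Delta$, and $\mathcal N(0,R^2)$ noise. Let the delays be i.i.d., equal to $m$ with probability $\rho$ and infinite otherwise. Let $T\ge\max(m,1/\rho)$. For every policy, even with unlimited storage, there are menus $\mathcal Q_t\subseteq\mathcal X$ and an $f$ with $\|f\|\le B$ such that*
$$\mathbb E\,\mathfrak R_T\ge\frac{c\,\Delta}{\log(2T)}\Big(\min(B,R)\sqrt{T\gamma_{\lceil\rho T\rceil}/\rho}+Bm\sqrt{\Lambda_{\lceil T/m\rceil}}\Big).$$
*Menus of size two suffice for the second term.*

**Common kernels.** Consider any $r$ inputs in a bounded subset of $\mathbb R^p$. Iwazaki (2025) shows that the smallest of their successive noise-free standard deviations is $O(\sqrt r\exp(-c'r^{1/(p+1)}))$ for the squared exponential kernel, with $c'>0$ depending on the kernel and domain. For the Matérn kernel with $\nu>1/2$ it is $\tilde O(r^{-\nu/p})$.

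Apply this to the subsequence carrying the $r$ largest summands of $\Lambda_n$. We get $\Lambda_n=O(1)$ and $\Lambda_n=\tilde O(1+n^{1-2\nu/p})$, respectively. So if also $\nu\ge p/2$, the Matérn delay penalty is $\tilde O(m)$, although $\gamma_T$ grows polynomially.

**Batched linear contextual bandits.** With $M$ equal batches, every delay is at most $m=\lceil T/M\rceil$, so we may take $\rho=1$. For the linear kernel on the unit ball of $\mathbb R^p$, we have $\Lambda_n\le\min(n,p)$. Theorem 4 then gives the following.

**Proposition 2.** *With $M$ batches and oblivious adversarial contexts, with probability at least $1-\delta$,*
$$\mathfrak R_T=\tilde O\big(\sqrt{pT}+\min\{T\sqrt p/M,\ T/\sqrt M\}\big).$$

This matches the lower bound of Han et al. (2020), whose upper bound is $\tilde O(\sqrt{pT}+pT/M)$. The number of batches sufficient for regret $\tilde O(\sqrt{pT})$ falls from $\sqrt{pT}$ to $\sqrt T$.

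**Unknown $\rho_m$.** For i.i.d. delays, first query arbitrarily with patience $m$. Let $n_0$ be the index of the $L$-th query whose delay is at most $m$, and start the algorithm in round $n_0+m$ with $\rho=L/(2n_0)$. By the Chernoff bounds, $L/(2\rho_m)\le n_0\le3L/\rho_m$ except with probability $2e^{-L/6}\le\delta$. Then $\rho\in[\rho_m/6,\rho_m]$, and the extra regret is $O(B\min(T,m+L/\rho_m))=O(Bm+B\sqrt{LT/\rho_m})$.

## 6. Related Work

**Batch BO.** Desautels et al. (2014) count pending queries in the posterior variance, as our matrices $W_\ell$ do. Takeno and Iwazaki (2026) obtain an additive batch penalty for Thompson sampling, of order $\tilde O(b^{1+p/(2\nu)})$ for Matérn kernels. GP-PE-SDF builds on the elimination methods of Camilleri et al. (2021) and Li and Scarlett (2022). Without delays, Ma and Scarlett (2026) prove an effective-dimension lower bound for every kernel, also with a factor of $\Delta$. The new content of Theorem 3 is its dependence on the delay distribution and the storage.

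**Contextual bandits.** Contextual GP bandits are due to Krause and Ong (2011). For linear models, Han et al. (2020) and Chan et al. (2021) prove lower bounds by presenting a fresh direction in each batch. Theorem 5 extends that construction to arbitrary kernels through a maximum-volume argument. Howson et al. (2023) obtain a delay penalty of $p^{3/2}\mathbb E[d]$ for generalized linear bandits. The update (3) and its potential argument descend from the second-order perceptron (Cesa-Bianchi et al., 2005) and the online Newton step (Hazan et al., 2007).

**Stochastic delayed feedback.** Lancewicki et al. (2021) prove quantile bounds for independent arms. Schlisselberg et al. (2026) extend them to linear bandits by sampling from an optimal design, as we also do. They find a $\sqrt p$ delay penalty in a different model, with fixed actions and loss-dependent delays. Ryabchenko et al. (2025) study limited storage with preemption for adversarial losses and delays.

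## 7. Conclusion

Without contexts, the minimax regret is set by the number of answers that the storage lets the learner collect by each round. With adversarial contexts, there is a further cost that depends on the noise-free geometry of the kernel.

Our bounds leave logarithmic gaps. They assume that noise and delay are independent, with laws that do not depend on the history, and that contexts do not react to the learner. The contextual result is minimax over delay distributions with a given $(m,\rho_m)$. A contextual rate for each individual distribution remains open.

## References

- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Camilleri, Katz-Samuels, Jamieson (2021). High-dimensional experimental design and kernel bandits. *ICML*.
- Cesa-Bianchi, Conconi, Gentile (2005). A second-order perceptron algorithm. *SIAM J. Comput.*
- Chan, Pacchiano, Tripuraneni, Song, Bartlett, Jordan (2021). Parallelizing contextual bandits. arXiv:2105.10590.
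- Desautels, Krause, Burdick (2014). Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*.
- Han et al. (2020). Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.
- Hazan, Agarwal, Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- Howson, Pike-Burke, Filippi (2023). Delayed feedback in generalised linear bandits revisited. arXiv:2207.10786.
- Iwazaki (2025). Gaussian process upper confidence bound achieves nearly-optimal regret in noise-free Gaussian process bandits.
- Krause, Ong (2011). Contextual Gaussian process bandit optimization. *NeurIPS*.
- Lancewicki, Segal, Koren, Mansour (2021). Stochastic multi-armed bandits with unrestricted delay distributions. arXiv:2106.02436.
- Li, Scarlett (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
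- Luby, Sinclair, Zuckerman (1993). Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*
- Ma, Scarlett (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Ryabchenko, Attias, Roy (2025). Capacity-constrained online learning with delays. arXiv:2503.19856.
- Schlisselberg, Zhang, Mansour (2026). Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.
- Takeno, Iwazaki (2026). Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Vakili, Ahmed, Bernacchia, Pike-Burke (2023). Delayed feedback in kernel bandits. arXiv:2302.00392.
- Valko, Korda, Munos, Flaounas, Cristianini (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.
- Verma, Dai, Low (2022). Bayesian optimization under stochastic delayed feedback. arXiv:2206.09341.

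# Appendix

Each proof involves finitely many inputs. We work in the span of their features and replace $f$ by its projection onto that span.

## A. Proofs of Theoretical Results

We first collect some elementary facts about designs. Part (ii) is the regularized Kiefer–Wolfowitz condition.

**Lemma 1.**

*(i) $v(n)$ is nonincreasing, $nv(n)$ is nondecreasing, and $\max_x\|\varphi(x)\|^2=v(0)\le2v(1)$.*

*(ii) If $n>0$ and $\xi=\xi_{A,n}$, then $\max_{x\in A}\|\varphi(x)\|^2_{(I+n\Sigma_\xi)^{-1}}\le v(n)$.*

*(iii) Every $\xi$ satisfies $\max_{x\in\mathcal Q}\|\varphi(x)\|^2_{(I+n\Sigma_\xi)^{-1}}\ge v(n)/2$.*

*(iv) For integer $n\ge1$,*
$$\frac{2\gamma_n}{1+\log(1+n)}\le nv(n)\le\max_\xi\log\det(I+n\Sigma_\xi)\le5\gamma_n.$$

*Proof.* (i) The trace in the definition of $v$ is $\sum_i\theta_i/(1+n\theta_i)$, where $\theta_i\in[0,1]$ are the eigenvalues of $\Sigma_\xi$. All three claims follow.

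(ii) Let $U=I+n\Sigma_\xi$. The derivative of the objective towards the point mass at $x\in A$ is $n(\|\varphi(x)\|_{U^{-1}}^2-\operatorname{tr}[\Sigma_\xi U^{-1}])$. It is nonpositive at the maximizer.

(iii) Let $\Sigma'$ attain $v(n)$ and put $S=\Sigma'+\Sigma_\xi$. Since $\theta\mapsto\theta/(1+n\theta)$ is increasing,
$$v(n)\le\operatorname{tr}[S(I+nS)^{-1}]\le\operatorname{tr}[S(I+n\Sigma_\xi)^{-1}]\le2\max_x\|\varphi(x)\|^2_{(I+n\Sigma_\xi)^{-1}}.$$

(iv) For $0\le z\le n$ we have $\frac z{1+z}\le\log(1+z)\le\frac z{1+z}(1+\log(1+n))$. Applying this to the eigenvalues of $n\Sigma_\xi$ gives the first two inequalities.

For the last, let $U_0=I$ and $U_i=U_{i-1}+\varphi(a_i)\varphi(a_i)^\top$, where $a_i$ maximizes $\|\varphi(\cdot)\|_{U_{i-1}^{-1}}$. Then
$$n\max_x\|\varphi(x)\|^2_{U_n^{-1}}\le\sum_{i\le n}\|\varphi(a_i)\|^2_{U_{i-1}^{-1}}\le\frac{\log\det U_n}{\log2}\le3\gamma_n.$$
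Hence $\log\det(I+n\Sigma_\xi)\le\log\det(U_n+n\Sigma_\xi)\le\log\det U_n+n\operatorname{tr}[\Sigma_\xi U_n^{-1}]\le5\gamma_n$. ∎

### A.1 Proof of Theorem 1

We use the following form of the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $D\times D$ matrices have norm at most $1/L$ and their expectations sum to $I$, then their sum is $\succeq I/2$ except with probability $De^{-L/8}$.

Write $V$ as the sum of $L$ copies of $I$ and the matrices $o_s\varphi(x_s)\varphi(x_s)^\top$. Conjugate every summand by $(LI+G)^{-1/2}$. The bound gives $V\succeq(LI+G)/2\succeq(I+G)/2$ except with probability $|\mathcal U|e^{-L/8}$. This proves the second inequality.

For the first, write
$$\mu(x)-f(x)=-L\varphi(x)^\top V^{-1}f+\sum_so_s\varphi(x)^\top V^{-1}\varphi(x_s)\varepsilon_s.$$
The first term has absolute value at most $B\sqrt L\sigma(x)$, because $V\succeq LI$. Given all pairs $(x_s,o_s)$, the second term is $R\sigma(x)$-sub-Gaussian. Its absolute value therefore exceeds $R\sqrt L\sigma(x)$ with probability at most $2e^{-L/2}$. A union bound completes the proof. ∎

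### A.2 Proof of Theorem 2

Put $\tau_w=\log_2(8\kappa_w)$.

**Lemma 2.** *Phase $j$ stores at most $m$ queries at a time and releases all of them before it ends. For every $w\le2^j$, at least $2^j/(4\kappa_w\tau_w^2)$ of its queries have patience at least $w$.*

*Proof.* For $r\le u$, the $r$-th query of a run is released by the start of the $r$-th round after that run. This is when the $r$-th query of the next run is made, so $u\le m$ slots suffice. The runs have total length at most $\sum_i(2^j/(i+1)^2+w_i)<4\cdot2^j$. Since $u\le2^j$, all releases occur within the phase.

Take the least $i$ with $w_i\ge w$. If $i\ge1$, then $u<2^j$, so $u>m/2$ and $2^i<2w/u<4w/m$. Thus in all cases $2^i\le4\kappa_w$ and $i+1\le\tau_w$. At least $2^j/(2^i(i+1)^2)$ queries have patience $w_i$. ∎

Apply Theorem 1 to each completed phase, conditionally on the earlier phases. There are at most $\log_2(2T)$ of them, so all conclusions hold with probability at least $1-\delta$. We work on this event.

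Let $G_j$ be the matrix $G$ of phase $j$, and let $g_j=\max_{x\in A_j}\|\varphi(x)\|_{(I+G_j)^{-1}}$. A maximizer $x^\star$ is never eliminated. Every $x\in A_{j+1}$ satisfies
$$f(x^\star)-f(x)\le2\beta\sigma(x)+2\beta\sigma(x^\star)\le6\beta g_j.$$
So phase $j+1$ costs at most $60\beta2^jg_j$. Moreover, Lemma 2 gives
$$G_j\succeq\frac{2^j\rho_w}{4\kappa_w\tau_w^2}\,\Sigma_{\xi^j}\qquad\text{for all }w\le2^j.\tag4$$

**Part (a).** Let $n=N_{2^j}\le2^j$. By (4), $G_j\succeq n\Sigma_{\xi^j}/(4\tau_T^2)$. If $n\ge1$, choose $i\le j$ with $n/2<2^i\le n$. Then
$$I+G_j\succeq\frac{I+2^i\Sigma_{\xi_{A_j,2^i}}}{8\tau_T^2(j+1)}.$$
Lemma 1(i, ii) yields $g_j^2\le16\tau_T^2(j+1)v(n)$. If $n<1$, the same bound follows from $g_j^2\le v(0)\le2v(n)$.

Since $N_t$ is nondecreasing,
$$2^j\sqrt{v(N_{2^j})}\le2\sum_{2^{j-1}<t\le2^j}\sqrt{v(N_t)}.$$
Phase $0$ costs at most $10B\sqrt{v(0)}\le15B\sqrt{v(N_1)}$. Summing over the phases proves (a).

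**Part (b).** Let $j_0=\lceil\log_2w\rceil$. Phases $0,\dots,j_0$ contain fewer than $20w$ rounds, so they cost at most $40Bw$. For a completed phase $j\ge j_0$, combine (4) with $\Sigma_{\xi^j}\succeq\frac12\Sigma_{\xi_{A_j,2^j}}$ and Lemma 1(ii, iv):
$$g_j^2\le\frac{8\kappa_w\tau_w^2}{\rho_w}\,v(2^j)\le\frac{40\kappa_w\tau_w^2\gamma_T}{\rho_w2^j}.$$
Summing $60\beta2^jg_j$ over these phases, all of which have $2^j\le T$, proves (b). ∎

*Remark.* Suppose the rule of Verma et al. is imposed, so that every query has patience $m$. The first $2^j$ queries of phase $j$ then give (4) for $w\le\min(m,2^j)$. So (b) still holds for $w\le m$.

### A.3 Proof of Theorem 3

Fix a policy and $t\le T$. Let $O$ be the set of queries whose feedback has been received by the start of round $t$. We first show that no storage rule beats $N_t$ by more than a constant factor.

**Lemma 3.** $\mathbb E|O|\le6N_t$.

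*Proof.* Put $q=N_t/t$ and $\bar d(w)=\mathbb E\min(d,w)$. We claim that
$$\rho_w\le2q\,(1+2\bar d(w)/m)\qquad(0\le w\le t).\tag5$$
This is trivial for $w=0$. Otherwise let $w'$ be the largest integer in $[1,w]$ with $\rho_{w'-1}\le1/2$. Either $w'=w$ or $\rho_{w'}>1/2$, so $\rho_w\le2\rho_{w'}\le2q(1+w'/m)$. Also $\bar d(w)\ge w'\,\mathbb P(d\ge w')\ge w'/2$. This proves (5).

For $s\le t$, rerun the policy with $d_s$ replaced by $\infty$ and all other randomness unchanged. Let $D_s$ be the number of rounds among the first $t$ at whose end query $s$ is stored in this rerun. Then $D_s$ is independent of $d_s$.

The two executions agree until the start of round $s+d_s$. Hence $s\in O$ implies $d_s\le D_s$. Also, in the true execution, query $s$ is stored for $\min(d_s,D_s)$ of the first $t$ rounds. The storage constraint therefore gives $\sum_s\mathbb E\,\bar d(D_s)\le mt$. By (5),
$$\mathbb E|O|\le\sum_{s\le t}\mathbb E\rho_{D_s}\le2q(t+2t)=6N_t.\qquad∎$$

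**A poorly observed direction.** Write $N=N_t$. Run the policy on $f=0$ and let $G=\mathbb E_0\sum_{s\in O}\varphi(x_s)\varphi(x_s)^\top$. By Lemma 3, $G\preceq6N\Sigma_\xi$ for some distribution $\xi$. Put $U=I+N\Sigma_\xi$, and let $x,x'$ maximize $\omega=\|\varphi(x)-\varphi(x')\|_{U^{-1}}$.

Since $U\preceq(1+N)I$, we have $\omega\ge\Delta/\sqrt{1+N}$. The mean feature $\bar\varphi=\mathbb E_\xi\varphi$ satisfies $\bar\varphi\bar\varphi^\top\preceq\Sigma_\xi$, so $\|\bar\varphi\|_{U^{-1}}\le1/\sqrt{1+N}\le\omega/\Delta$. Every feature is within $\omega$ of $\bar\varphi$ in this norm. Lemma 1(iii) now gives
$$\sqrt{v(N)/2}\le\omega+\omega/\Delta\le3\omega/\Delta.$$
Thus $\omega\ge\Delta\sqrt{v(N)}/5$.

**Two indistinguishable functions.** Let $\alpha=\min(B,R)/5$ and $h=\alpha U^{-1}(\varphi(x)-\varphi(x'))/\omega$. Then $\|h\|\le\|h\|_U=\alpha$, and $r:=\max h-\min h\ge\alpha\omega$.

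Let $\mathbb P_f$ be the law of the learner's transcript up to the choice of $x_t$. The delay distribution does not depend on $f$, so the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm h})=\frac{h^\top Gh}{2R^2}\le\frac{3\alpha^2}{R^2}<\frac18.$$
By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(\mathbb P_h,\mathbb P_{-h})\le1/2$.

The regret in the first $t$ rounds is $Z=\sum_{s\le t}(\max h-h(x_s))\in[0,tr]$ under $h$, and $tr-Z$ under $-h$. Therefore $\mathbb E_hZ+\mathbb E_{-h}(tr-Z)\ge tr/2$. One of $\pm h$ has expected regret at least $t\alpha\omega/4$, which proves the first inequality. The second follows from $\mathcal C_T\le\big(\max_tt\sqrt{v(N_t)}\big)\sum_{t\le T}1/t$. ∎

### A.4 Proof of Proposition 1

Here $N_t=0$ for $t<b$, and $N_t=t/\kappa_b$ for $t\ge b$. Put $a_1=(b-1)\sqrt{v(0)}$ and $a_2=T\sqrt{v(T/\kappa_b)}$. Lemma 1(i) gives $v(t/\kappa_b)\le(T/t)v(T/\kappa_b)$, and hence
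$$\max(a_1,a_2)\le\mathcal C_T\le a_1+2a_2.$$
We have $\Delta^2/4\le v(0)\le1$ and $T/\kappa_b\ge1$. The result follows from Lemma 1(i, iv) and Theorems 2 and 3. ∎

## B. Theoretical Analysis of Contextual Gaussian Process Bandits

### B.1 The Number of Corrections

**Lemma 4.** *For the Gram matrix $\mathbf K$ of any $M$ inputs and any $z>0$,*
$$\log\det(I+\mathbf K/z)\le2\pi\sqrt{M\Lambda_M/z}.$$

*Proof.* Order the features greedily, each time taking one that is farthest from the span of those already taken. The distances satisfy $s_1\ge s_2\ge\cdots$, so $s_r^2\le\Lambda_M/r$.

All $M$ features lie within $s_r$ of a subspace of dimension at most $r-1$. By Ky Fan's principle, the eigenvalues $\theta_1\ge\theta_2\ge\cdots$ of $\mathbf K$ satisfy
$$\sum_{i\ge r}\theta_i\le Ms_r^2\le M\Lambda_M/r.$$
Taking $r=\lceil i/2\rceil$ gives $\theta_i\le4M\Lambda_M/i^2$. With $a=2\sqrt{M\Lambda_M/z}$,
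$$\log\det(I+\mathbf K/z)\le\int_0^\infty\log(1+a^2/y^2)\,dy=\pi a.\qquad∎$$

**Lemma 5.** *Suppose a predictor of accuracy $\eta$ receives $M$ corrections $(a_i,\hat y_i)$, where $\Lambda_M\le\Lambda$. Let $h_i,P_i$ be its state after $i$ corrections. If $|\hat y_i-f(a_i)|\le\eta$ and $|\hat y_i-h_{i-1}(a_i)|>2\eta$ for all $i$, then $M\le4\pi B\sqrt\Lambda/\eta$.*

*Proof.* Let $e_i=f-h_i$, and let $u_i$ be the vector in (3). Then
$$c_i:=\langle e_{i-1},u_i\rangle=1-\frac{\hat y_i-f(a_i)}{\hat y_i-h_{i-1}(a_i)}\in\Big[\frac12,\frac32\Big].$$
Since $e_i=e_{i-1}-P_i^{-1}u_i$,
$$\|e_i\|_{P_i}^2-\|e_{i-1}\|_{P_{i-1}}^2=c_i^2-2c_i+\|u_i\|^2_{P_i^{-1}}\le-\frac34+\log\frac{\det P_i}{\det P_{i-1}}.$$
Here we used $\|u_i\|^2_{P_i^{-1}}=1-\det P_{i-1}/\det P_i$. Sum over $i$, and use $u_iu_i^\top\preceq\varphi(a_i)\varphi(a_i)^\top/(4\eta^2)$ and Lemma 4:
$$\frac{3M}4\le\lambda B^2+\pi\sqrt{\frac{M\Lambda}{\lambda\eta^2}}\le\lambda B^2+\frac M4+\frac{\pi^2\Lambda}{\lambda\eta^2}.$$
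Substituting $\lambda=\pi\sqrt\Lambda/(B\eta)$ completes the proof. ∎

### B.2 Proof of Theorem 4

**Accuracy of the labels.** Generate the process from independent tables. The table of level $\ell$ holds one noise and one delay for each pair $(t,a)$ with $a\in\mathcal Q_t$. It is read only when a round explores at level $\ell$. This construction leaves the law of the process unchanged.

The sets passed to level $\ell$ determine its exploration rounds, its queries and $W_\ell$. Together with its own table, they determine $h_\ell$ and the sets passed onward. By induction on $\ell$, all exploration rounds and queries of level $\ell$ are functions of the tables of lower levels.

Condition on those lower tables. Apply Theorem 1 to the explorations at level $\ell$ before round $t$, with $o_s=\mathbf 1\{d_s\le m\}$ and $\mathcal U=\bigcup_{t'}\mathcal Q_{t'}$. Since $\rho\le\rho_m$, the matrix $I+G$ dominates the value of $W_\ell$ in round $t$. A union bound over $(t,\ell)$ shows that, with probability at least $1-\delta$,
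$$|\mu_{t,\ell}(a)-f(a)|\le\eta_\ell\quad\text{for all }a\in A_{t,\ell}\text{ whenever round }t\text{ passes level }\ell.\tag6$$
We assume (6) from now on.

**Bad rounds.** Call round $t$ *bad at level $\ell$* if it passes $\ell$ and the predictor used in round $t$ differs from $\mu_{t,\ell}$ by more than $2\eta_\ell$ somewhere on $A_{t,\ell}$. For the analysis, let the reviews continue until round $T+m$.

By the review rule, the rounds that trigger corrections of $h_\ell$ are at least $m$ apart. There are thus at most $\lceil T/m\rceil$ corrections, and Lemma 5 applies by (6).

If round $t$ is bad at level $\ell$, then $h_\ell$ is corrected at the start of one of the rounds $t+1,\dots,t+m$. Each correction therefore accounts for at most $m$ bad rounds. So the number $b_\ell$ of bad rounds at level $\ell$ satisfies
$$\eta_\ell b_\ell\le4\pi Bm\sqrt\Lambda.\tag7$$

**Exploration rounds.** Let $n_\ell$ rounds explore at level $\ell$. Since $\log(1+z)\ge z/2$ on $[0,1]$, each of them increases $\log\det W_\ell$ by at least $\rho\eta_\ell^2/(4\beta^2)$. By Lemma 1(iv), $\log\det W_\ell\le5\gamma_{\lceil\rho T\rceil}$. Put $\Gamma=20\beta^2\gamma_{\lceil\rho T\rceil}/\rho$. Summing two geometric series gives
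$$\sum_\ell\eta_\ell n_\ell\le\sum_\ell\min(T\eta_\ell,\Gamma/\eta_\ell)\le4\sqrt{T\Gamma}.\tag8$$

**Regret.** Suppose round $t$ passes level $\ell$ and is not bad there. Then $|h_\ell-f|\le3\eta_\ell$ on $A_{t,\ell}$. If $A_{t,\ell}$ contains a best input of the menu, so does $A_{t,\ell+1}$. In that case every element of $A_{t,\ell+1}$ has regret at most $12\eta_\ell=24\eta_{\ell+1}$. Elements of $A_{t,1}$ have regret at most $2B\le24\eta_1$.

Charge each round to the first level at which it explores or is bad, and to level $J+1$ if there is none. By induction, a round charged to level $\ell$ has regret at most $24\eta_\ell$. Hence (7) and (8) give
$$\mathfrak R_T\le24\sum_{\ell\le J}\eta_\ell(n_\ell+b_\ell)+24T\eta_{J+1}\le96\sqrt{T\Gamma}+96\pi JBm\sqrt\Lambda+6B.\qquad∎$$

### B.3 Proof of Theorem 5

It suffices to prove the two terms separately.

**First term.** Offer $\mathcal X$ in every round. Apply Theorem 3 with unlimited storage and $t=T$, so that $N_T=\rho T$. Since $\lceil\rho T\rceil\le2\rho T$, Lemma 1 gives
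$$v(\rho T)\ge\frac{\gamma_{\lceil\rho T\rceil}}{\rho T(1+\log(1+T))},$$
which yields the first term.

**Second term.** Let $n=\lfloor T/m\rfloor$ and $H=1+\log n$. Note that $\Lambda_{\lceil T/m\rceil}\le\Lambda_n+\Lambda_1\le2\Lambda_n$. Split the first $nm$ rounds into blocks of length $m$. No feedback from a block arrives within that block.

*Case $\Lambda_n\le H^2$.* In the first block, offer a pair $\{a,a'\}$ whose features are at distance $\Delta$. Let $f=\pm B(\varphi(a)-\varphi(a'))/\Delta$ with a uniform sign. The expected regret is at least $Bm\Delta/2\ge Bm\Delta\sqrt{\Lambda_n}/(2H)$.

*Case $\Lambda_n>H^2$.* We first find many inputs, each far from the span of all the others. Take a sequence attaining $\Lambda_n$. For some $r$, its $r$-th largest distance $s$ satisfies $rs^2\ge\Lambda_n/H$. In particular $s^2\ge1/n$. Deleting inputs can only increase the remaining distances, so the $r$ inputs with the largest distances have Gram determinant at least $s^{2r}$.

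Among subsets $S$ of these $r$ inputs, choose one that maximizes $(e/s^2)^{|S|}\det\mathbf K_S$. The maximum is at least $e^r$, and $\det\mathbf K_S\le1$. Hence $|S|\ge r/\log(e/s^2)\ge r/H$, and so
$$|S|s^2\ge\Lambda_n/H^2>1.$$
Removing an element of $S$ cannot increase the objective. Therefore
$$(\mathbf K_S^{-1})_{aa}=\frac{\det\mathbf K_{S\setminus\{a\}}}{\det\mathbf K_S}\le\frac e{s^2}\qquad(a\in S).$$

Write $S=\{a_0,\dots,a_q\}$, where $|S|/2\le q\le n$. Let $\zeta_1,\dots,\zeta_q$ be independent uniform signs, and put $\alpha=Bs/\sqrt{4eq}$. Let $f$ be the minimum-norm function with $f(a_0)=0$ and $f(a_i)=\alpha\zeta_i$. Then
$$\mathbb E\|f\|^2=\alpha^2\sum_{i=1}^q(\mathbf K_S^{-1})_{a_ia_i}\le B^2/4,$$
so $\mathbb P(\|f\|>B)\le1/4$.

In block $i\le q$, offer $\{a_0,a_i\}$. The choices made in that block are independent of $\zeta_i$. The regret $Z$ over these blocks therefore lies in $[0,qm\alpha]$ and has mean $qm\alpha/2$. It follows that $\mathbb E[Z\,\mathbf 1\{\|f\|\le B\}]\ge qm\alpha/4$. So some $f$ with $\|f\|\le B$ has expected regret at least
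$$\frac{qm\alpha}4=\frac{Bm\sqrt{qs^2}}{8\sqrt e}\ge\frac{Bm\sqrt{\Lambda_n}}{19H}.$$
Since $\Delta\le2$, both cases give the second term. ∎
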